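\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}

\title{Hypodifferentials of finite rank and the optimal constants of accelerated convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Accelerated hypodifferential descent minimizes nonsmooth convex functions with the same order of convergence as
accelerated gradient methods, but its guarantee is twice as large as the optimal one for smooth functions. We ask
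whether this loss can be avoided, and show that it can when the affine maps forming the hypodifferential are
linearizations of a family of smooth convex functions having finite dimension $m$ modulo affine functions. Finite maxima,
sums of such maxima, and maximal eigenvalue functions are of this type. We construct a method whose error after $N$
oracle calls is at most $(1 + \mathcal{O}(\sqrt{m \ln N / N})) L R^2 / N^2$. The leading constant is optimal, and no
Lipschitz constant of the objective enters the estimate. In the strongly convex case we prove that for every $m$ the
optimal linear rate is exactly $(1 - \sqrt{\mu / L})^2$, as it is for a single smooth function.
\end{abstract}

\section{Introduction}

A hypodifferential describes a convex function near a point by a compact set of affine maps. The notion is due to
Demyanov (see \cite{DR}), and its theory for convex functions was developed by Dolgopolik \cite{Dolg}. He showed that
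Nesterov's acceleration \cite{Nes83} works for any consistent hypodifferential that approximates the function up to a
quadratic error. As far as the order $\mathcal{O}(1/N^2)$ is concerned, nonsmoothness then costs nothing. Earlier results
of this kind cover finite maxima \cite[Section~2.3]{Nes04} and general composite functions \cite{DN}. Non-accelerated
hypodifferential descent for strongly convex max-functions was recently analysed in \cite{Abb}.

For smooth functions much more than the order is known. Let $L$ be the Lipschitz constant of the gradient and $R$ the
initial distance to a minimizer. The optimized gradient method \cite{DT14,KF} improves Nesterov's estimate $2LR^2/N^2$ to
$LR^2/N^2$, and Drori \cite{Drori} proved that its guarantee is optimal. For $\mu$-strongly convex functions and
$q = \mu/L$, the methods of \cite{TMM,ITEM} improve Nesterov's linear rate $1 - \sqrt{q}$ to $(1 - \sqrt{q})^2$, which is
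optimal as well \cite{DT22}.

Both improvements have been extended to the sum of a smooth function and a known convex function: the first by Jang, Das
Gupta, and Ryu \cite{OptISTA}, the second by Upadhyaya, Thomsen, Dieuleveut, and Taylor \cite{ProxITEM}. We are not aware
of such an extension even for the maximum of two smooth functions. The best estimates we know for maxima have the leading
term $2LR^2/N^2$ in the convex case and the rate $1 - \sqrt{2q} + \mathcal{O}(q)$ in the strongly convex case. The latter
can be obtained from the analysis of Ushiyama \cite{Ush}, which needs only two-sided quadratic estimates of the
objective. The obstacle is that optimal methods compare the gradients of \emph{one and the same} smooth function at
consecutive points. For a maximum, the relevant function is a convex combination of the pieces, and its coefficients
change from one iteration to the next.

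The purpose of this paper is to find out whether hypodifferentials can recover the optimal constants of smooth convex
minimization. We show that they can for hypodifferentials of \emph{finite rank}, which include all those built from
smooth convex functions by finitely many sums and maxima. For rank $m$ we obtain the optimal leading term $LR^2/N^2$
whenever $m = o(N/\ln N)$. In the strongly convex case the same method has the rate $1 - 2\sqrt{q} + \mathcal{O}(q)$, and
the rank costs only $\mathcal{O}(m \ln N)$ additional oracle calls. A second method shows that the optimal linear rate
equals $(1 - \sqrt{q})^2$ for all $m$ and $q$. No nondegeneracy of the minimizer is assumed.

The first method measures the change of the coefficients by a self-concordant barrier. A small change is absorbed by
revising the weight given to the previous linearization. A large change triggers a damped step, which lowers a bounded
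potential by a fixed amount and therefore cannot occur often. Barriers are used to stabilize iterates in online learning
\cite{AHR}, and the damped steps play a role similar to that of null steps in bundle methods. The hyperbolic weights and
the smooth part of our potential follow \cite{ITEM,Ush}.

Section~\ref{sect:Prelim} contains the known results that we use and two auxiliary estimates. Hypodifferentials of finite
rank are introduced in Section~\ref{sect:Rank}. The optimized method is described and analysed in
Subsection~\ref{subsect:OHD}, and the exact linear rate is determined in Subsection~\ref{subsect:Exact}.

\section{Preliminaries}
\label{sect:Prelim}

We work in the Euclidean space $\R^d$; none of the estimates depends on $d$. For $0 \le \mu < L$, let
$\mathcal{F}_{\mu, L}$ be the class of $\mu$-strongly convex functions (convex ones, if $\mu = 0$) with $L$-Lipschitz
gradient. Put $q = \mu / L$ and $\varrho = 1 - \sqrt{q}$. We use three results from the literature. In the first two, the
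\emph{minimax risk} is the least worst-case error of a deterministic method that makes $N$ evaluations of the function
and its gradient, starts within distance $R$ of a minimizer $x_*$, and works in arbitrarily large dimension.

\begin{enumerate}
\item[(A)] The minimax risk of $\mathcal{F}_{0, L}$ for the error $f(x) - f(x_*)$ is $(1 + o(1)) L R^2 / N^2$ as
$N \to \infty$ \cite{Drori}.

\item[(B)] For $\mu > 0$, the $N$th root of the minimax risk of $\mathcal{F}_{\mu, L}$ for the error $\| x - x_* \|^2$
tends to $\varrho^2$ \cite{DT22,ITEM}.

\item[(C)] Let $\mu > 0$, $g \in \mathcal{F}_{\mu, L}$, let $\psi$ be a finite convex function, and let $\widetilde{x}$
minimize $g + \psi$. Starting from $z$ and using $K$ gradients of $g$ together with proximal maps of $\psi$, the method
Prox-ITEM returns $z^+$ with $\| z^+ - \widetilde{x} \| \le c \varrho^K \| z - \widetilde{x} \|$, where $c$ depends only
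on $q$ \cite{ProxITEM}.
\end{enumerate}

Let $\Lambda \subset \R^m$ be a compact convex set, and let $\Gamma$ be a $\nu$-self-concordant barrier for $\Lambda$ in
its affine hull, $\nu \ge 1$. One can always take $\nu = \max\{ m, 1 \}$ \cite{LY}. For a differentiable convex function
$\vartheta$ write
\[
  D(\lambda', \lambda) = \vartheta(\lambda') - \vartheta(\lambda) - \ip{\nabla \vartheta(\lambda)}{\lambda' - \lambda}.
\]

\begin{proposition} \label{prp:Barrier}
Let $\delta > 0$ and $\Omega = \nu \ln(1 + 1/\delta)$. There is a convex function $\vartheta$, differentiable in a relative
neighbourhood of $\Lambda$, such that $0 \le \vartheta \le \Omega$ on $\Lambda$ and the following holds. If
$\lambda, \lambda' \in \Lambda$ and $D(\lambda', \lambda) \le 1/16$, then every affine function $B$ that is nonnegative on
$\Lambda$ satisfies
\[
  B(\lambda') \le \frac{3}{2} B(\lambda) + \frac{\delta}{2} \max_{\Lambda} B.
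\]
\end{proposition}

\begin{proof}
If $\Lambda$ is a point, take $\vartheta = 0$. Otherwise let $\lambda_0$ minimize $\Gamma$ and put
\[
  \vartheta(\lambda) = \Gamma\Big( \frac{\lambda + \delta \lambda_0}{1 + \delta} \Big) - \Gamma(\lambda_0).
\]
This is a self-concordant barrier for the set $(1 + \delta) \Lambda - \delta \lambda_0$, whose relative interior contains
$\Lambda$. We use three standard properties of barriers (see \cite[Chapter~2]{NN} and \cite[Chapter~4]{Nes04}).

First, $\Gamma(\lambda_0 + t(\lambda - \lambda_0)) \le \Gamma(\lambda_0) - \nu \ln(1 - t)$ for $\lambda \in \Lambda$ and
$t \in [0, 1)$. Taking $t = 1/(1 + \delta)$ gives $\vartheta \le \Omega$. Second,
$D(\lambda', \lambda) \ge t - \ln(1 + t)$, where $t$ is the norm of $\lambda' - \lambda$ defined by
$\nabla^2 \vartheta(\lambda)$. Since $1/2 - \ln(3/2) > 1/16$, we have $t < 1/2$. Third, the open unit ball of this norm
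centred at $\lambda$ lies in the domain of $\vartheta$. Hence
$3 \lambda - 2 \lambda' = (1 + \delta) \lambda'' - \delta \lambda_0$ for some $\lambda'' \in \Lambda$, and
$3 B(\lambda) - 2 B(\lambda') \ge - \delta B(\lambda_0)$.
\end{proof}

Next we define the weights of our method. Fix $\omega \in [0, 1/20]$ and put $h = 1 - 2\omega$. Let
$S(s) = \sinh(\omega s)/\omega$ (with $S(s) = s$ for $\omega = 0$) and $\theta = S(h)/\cosh(\omega h)$, so that
$\theta \le h$. Define
\begin{equation} \label{eq:Weights}
  A(s) = \frac{S(s)^2}{2}, \quad C(s) = \cosh^2(\omega s) = 1 + 2 \omega^2 A(s), \quad
  b(s) = \frac{\theta}{2} S(s) \cosh(\omega s).
\end{equation}
We write $A, C, b$ for the values at $s$ and $A', C', b'$ for the values at $s + h$, and set
\[
  a = A' - A, \qquad \gamma = a + \omega^2 A'.
\]

\begin{proposition} \label{prp:Weights}
If $A \ge 1$, then $a = b + b'$, $b \le A$, $b' \le 2b$, $C' \le 3C/2$, and
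\begin{equation} \label{eq:WeightsIneq}
  \max\Big\{ \frac{b^2}{A}, \frac{(b' + \omega^2 A')^2}{A'} \Big\} \le \frac{(1 - \omega)^2 C'}{2}, \qquad
  \gamma^2 \le 2 (1 - \omega)^2 A' C'.
\end{equation}
\end{proposition}

\begin{proof}
By the addition formulas, both $a$ and $b + b'$ equal $S(h) S(2s + h)/2$. Since $A \ge 1$, we have
$\cosh(\omega s)/S(s) \le \sqrt{1/2 + \omega^2} < 0.71$. Therefore $b \le A$ and
\begin{align*}
  \frac{S(s + h)}{S(s)} &= \cosh(\omega h) \Big( 1 + \theta \frac{\cosh(\omega s)}{S(s)} \Big) < 1.72,
  \\
  \frac{\cosh(\omega(s + h))}{\cosh(\omega s)} &= \cosh(\omega h) \big( 1 + \tanh(\omega h) \tanh(\omega s) \big) < 1.06.
\end{align*}
These bounds give $b' \le 2b$ and $C' \le 3C/2$. Finally, $b = \theta \sqrt{AC/2}$, $b' = \theta \sqrt{A'C'/2}$,
$\omega^2 A' \le \omega \sqrt{A'C'/2}$, and $\theta + \omega \le 1 - \omega$. This proves the first inequality in
\eqref{eq:WeightsIneq}. The second follows from it, because $\gamma = b + (b' + \omega^2 A')$.
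\end{proof}

\section{Hypodifferentials of finite rank}
\label{sect:Rank}

\subsection{Definition and calculus}

\begin{definition}
A function $f \colon \R^d \to \R$ belongs to the class $\mathcal{H}^m_{\mu, L}$, if there are a nonempty compact convex
set $\Xi \subset \R^m \times \R \times \R^d$ and differentiable functions $F_0, \ldots, F_m$ such that
\[
  f = \max_{\xi \in \Xi} f_{\xi}, \qquad
  f_{\xi}(x) = F_0(x) + \sum_{i = 1}^m \lambda_i F_i(x) + \alpha + \ip{v}{x}, \quad \xi = (\lambda, \alpha, v),
\]
and $f_{\xi} \in \mathcal{F}_{\mu, L}$ for all $\xi \in \Xi$. In this case we call
\begin{equation} \label{eq:Hypodiff}
  \underline{d} f(x) = \big\{ (f_{\xi}(x) - f(x), \nabla f_{\xi}(x)) \bigm| \xi \in \Xi \big\}
\end{equation}
a \emph{hypodifferential of rank} $m$. The projection of $\Xi$ onto $\R^m$ is denoted by $\Lambda$, and $\nu$ denotes the
parameter of a self-concordant barrier for $\Lambda$.
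\end{definition}

The set \eqref{eq:Hypodiff} is compact and convex. Taking the maximum over $\xi$ in the quadratic estimates for $f_{\xi}$
gives
\begin{equation} \label{eq:TwoSided}
  \frac{\mu}{2} \| y - x \|^2
  \le f(y) - \max_{\xi \in \Xi} \big( f_{\xi}(x) + \ip{\nabla f_{\xi}(x)}{y - x} \big)
  \le \frac{L}{2} \| y - x \|^2.
\end{equation}
In the terminology of \cite{Dolg}, $\underline{d} f$ is thus a consistent hypodifferential and a Lipschitzian
approximation of $f$ with constant $L$. The affine parts $(\alpha, v)$ do not count towards the rank, so the sets
$\underline{d} f(x)$ may have any dimension.

\begin{proposition}
If $f \in \mathcal{H}^{m_1}_{0, L_1}$ and $g \in \mathcal{H}^{m_2}_{0, L_2}$, then
$f + g \in \mathcal{H}^{m_1 + m_2}_{0, L_1 + L_2}$ and
$\max\{ f, g \} \in \mathcal{H}^{m_1 + m_2 + 1}_{0, \max\{ L_1, L_2 \}}$.
\end{proposition}

\begin{proof}
Let $g$ be represented by $G_0, \ldots, G_{m_2}$. For the sum, use the family $f_{\xi} + g_{\eta}$. For the maximum, use
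the convex hull of the two families. Up to affine terms, each of its members is $G_0$ plus a linear combination of
$F_0 - G_0$, $F_1, \ldots, F_{m_1}$, $G_1, \ldots, G_{m_2}$.
\end{proof}

\begin{example}[Maxima and penalty terms]
For $f = \max\{ F_1, \ldots, F_m \}$ with $F_i \in \mathcal{F}_{\mu, L}$, the set $\Lambda$ is the standard simplex, and
one can take $\Gamma(\lambda) = - \sum_i \ln \lambda_i$ and $\nu = m$. The function
$F_0 + \sum_{i = 1}^m \max\{ 0, F_i \}$ with smooth convex $F_i$ is a maximum of $2^m$ pieces, but it also has rank $m$.
\end{example}

\begin{example}[Maximal eigenvalue]
Let $M(x)$ be a symmetric matrix of order $n$ such that $\ip{e}{M(\cdot) e} \in \mathcal{F}_{\mu, L}$ for all unit vectors
$e$, and let $f(x)$ be its largest eigenvalue. Then $\Lambda$ consists of the positive semidefinite matrices of trace one.
The rank is $n(n + 1)/2$, while the barrier $- \ln \det$ gives $\nu = n$.
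\end{example}

\begin{example}[Known nonsmooth terms]
A maximum of a compact family of affine functions has rank zero. Polyhedral functions, norms of affine maps, and distances
to convex cones are examples (cf.\ \cite[Section~3.3]{Dolg}). Adding such a term to $f$ changes neither $\Lambda$ nor $L$.
\end{example}

\subsection{The oracle and the proximal step}

The set $\Xi$ is known to the method. An \emph{oracle call} at $x$ returns the values and gradients of $F_0, \ldots, F_m$
at $x$. It therefore provides $\underline{d} f(x)$ together with its parametrization by $\Xi$, which is the form in which
the calculus rules produce it.

We assume that $f$ has a minimizer $x_*$ with $\| x_0 - x_* \| \le R$, where $x_0$ and $R > 0$ are given, and write
$f_* = f(x_*)$. Let $\mathcal{R}^{\rm val}_m(N)$ be the least worst-case value of $f(x) - f_*$ that a deterministic method
can guarantee on $\mathcal{H}^m_{0, L}$ with $N$ calls, uniformly in $d$ and $\Xi$. Define $\mathcal{R}^{\rm dist}_m(N)$
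in the same way for $\| x - x_* \|^2$ and $\mathcal{H}^m_{\mu, L}$ with $\mu > 0$. The classes contain
$\mathcal{F}_{0, L}$ and $\mathcal{F}_{\mu, L}$ respectively, so (A) and (B) provide lower bounds for these quantities.

The analysis uses the functions
\[
  \varphi_{\xi}(x) = f_{\xi}(x) - f_* - \frac{\mu}{2} \| x - x_* \|^2, \qquad
  \varphi = \max_{\xi \in \Xi} \varphi_{\xi}.
\]
They satisfy $\varphi_{\xi} \in \mathcal{F}_{0, L - \mu}$, $\varphi_{\xi}(x_*) \le 0$, and $\varphi \ge 0$. Let $\Pi(x)$ be
the proximal hypodifferential step from $x$, that is, the minimizer of
\[
  M_x(y) = \max_{\xi \in \Xi} \big( f_{\xi}(x) + \ip{\nabla f_{\xi}(x)}{y - x} \big) + \frac{L}{2} \| y - x \|^2.
\]
By \eqref{eq:TwoSided}, $f \le M_x$ and $M_x(x_*) \le f_* + \frac{L - \mu}{2} \| x - x_* \|^2$. Since $M_x$ is $L$-strongly
convex, we obtain the standard estimate
\begin{equation} \label{eq:ProxStep}
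  \varphi(\Pi(x)) + \frac{L + \mu}{2} \| \Pi(x) - x_* \|^2 \le \frac{L - \mu}{2} \| x - x_* \|^2.
\end{equation}

\section{Optimal constants for nonsmooth convex minimization}

\subsection{Optimized hypodifferential descent}
\label{subsect:OHD}

Let $f \in \mathcal{H}^m_{\mu, L}$, where either $\mu = 0$ or $L/\mu \ge 401$. Put $\omega = \sqrt{\mu/(L - \mu)} \le 1/20$.
After dividing $f$ by $L - \mu$ we may assume that
\[
  L - \mu = 1, \qquad \mu = \omega^2.
\]
This normalization is in force until the end of the proof of Theorem~\ref{thm:Main}.

Fix the number of calls $N \ge 3$. Let $\vartheta$ be given by Proposition~\ref{prp:Barrier} with
\[
  \delta = \frac{1}{9 N^4}, \qquad \Omega = \nu \ln(1 + 9 N^4).
\]
We regard $\vartheta$ and $D$ as functions of points of $\Xi$ that depend only on their $\lambda$-components. Choose a
number $p \ge \Omega$ and put $\beta = R^2/p$. Then $\beta \le \beta \Omega \le R^2$.

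The state of Algorithm~\ref{alg:OHD} consists of two points $y, z$, a time $s$ that determines the weights
\eqref{eq:Weights}, and a memory. The memory is either empty or holds a triple $(x, \xi, w)$ from the previous iteration,
along with the oracle answer at $x$. The method makes $N$ oracle calls, and all its auxiliary problems are convex.

\begin{algorithm}[ht]
\caption{Optimized hypodifferential descent.}
\label{alg:OHD}

\textbf{Initialisation.} Set $y = z = \Pi(x_0)$, choose $s > 0$ with $A(s) = 1$, and let the memory be empty. Perform the
following iteration $N - 1$ times.

\textbf{Step 1.} Call the oracle at $x' = (A y + a z)/A'$. Find a solution $\xi'$ of
\[
  \max_{\eta \in \Xi} \enspace
  A' \Big( f_{\eta}(x') - \frac{1}{2} \| \nabla f_{\eta}(x') + \mu (z - x') \|^2 \Big) - \beta \vartheta(\eta).
\]
Put $u' = \nabla f_{\xi'}(x') + \mu(z - x')$ and $y' = x' - u'$.

\textbf{Step 2.} If the memory is empty, put $r = 0$ and test whether $A' \| u' \|^2 \le \beta/64$. If it holds
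$(x, \xi, w)$, put $r = \nabla f_{\xi'}(x) - \nabla f_{\xi}(x)$ and test whether $D(\xi', \xi) \le 1/16$. Finish the
iteration with Step~3 if the test is passed, and with Step~4 otherwise.

\textbf{Step 3 (full step).} Find the solution $z'$ of
\[
  \min_{\zeta \in \R^d} \enspace \ip{\gamma u' - b r}{\zeta} + b' \sigma'(\zeta) + \frac{C'}{2} \| \zeta - z \|^2,
\]
where
$\sigma'(\zeta) = \max_{\eta \in \Xi} \{ (f_{\eta} - f_{\xi'})(x') + \ip{\nabla (f_{\eta} - f_{\xi'})(x')}{\zeta - x'} \}$.
Store $(x', \xi', z)$ in the memory, and then replace $(y, z, s)$ by $(y', z', s + h)$.

\textbf{Step 4 (damped step).} Define $\widehat{s} > s$ by $A(\widehat{s}) = \widehat{A} := (3A + A')/4$ and put
\[
  \widehat{y} = \frac{3 A y + A' y'}{4 \widehat{A}}, \qquad \widehat{z} = z - \frac{\gamma u'}{4 C(\widehat{s})}.
\]
Empty the memory and replace $(y, z, s)$ by $(\widehat{y}, \widehat{z}, \widehat{s})$.
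\end{algorithm}

The vector $r$ is the change in the previous gradient caused by replacing $\xi$ with $\xi'$. Step~3 corrects for this
change, and the term $b' \sigma'$ prepares the same correction at the next iteration. Since $s$ increases,
Proposition~\ref{prp:Weights} applies at every iteration.

Let $\ell'_{\eta}$ and $\ell_{\eta}$ be the linearizations of $\varphi_{\eta}$ at $x'$ and at the stored point $x$
respectively, and abbreviate $\ell' = \ell'_{\xi'}$. Then
\begin{equation} \label{eq:Lin}
  \nabla \ell' = u' + \mu (x_* - z), \qquad \ell'_{\eta}(x_*) \le 0, \qquad
  \sigma' = \max_{\eta \in \Xi} \ell'_{\eta} - \ell' \ge 0.
\end{equation}
Because $y' - x' = -u'$, the optimality condition in Step~1 reads
$A' (\ell'_{\eta} - \ell')(y') \le \beta \ip{\nabla \vartheta(\xi')}{\eta - \xi'}$. Equivalently,
\begin{equation} \label{eq:Opt}
  A' \ell'_{\eta}(y') - \beta \vartheta(\eta) \le A' \ell'(y') - \beta \vartheta(\xi') - \beta D(\eta, \xi')
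  \quad \forall \eta \in \Xi.
\end{equation}
Define
\[
  H(A, y) = \max_{\eta \in \Xi} \big( A \varphi_{\eta}(y) - \beta \vartheta(\eta) \big), \qquad
  P' = A' \Big( \ell'(y') + \frac{1}{2} \| u' \|^2 \Big) - \beta \vartheta(\xi').
\]
If the memory is empty, put $P = H(A, y)$. Otherwise let $P$ be the number $P'$ of the previous iteration, that is,
$P = A (\ell_{\xi}(y) + \frac{1}{2} \| y - x \|^2) - \beta \vartheta(\xi)$. From \eqref{eq:Opt} and
$\varphi_{\eta} \le \ell'_{\eta} + \frac{1}{2} \| \cdot - x' \|^2$ we get
\begin{equation} \label{eq:PLower}
  P' \ge H(A', y') \ge - \beta \Omega, \qquad P \ge H(A, y) \ge A \varphi(y) - \beta \Omega.
\end{equation}

\begin{lemma} \label{lem:OneCall}
Let $\Delta = 0$ if the memory is empty, and
$\Delta = \beta D(\xi', \xi) + \frac{A}{2} \| u' - r - \mu(z - w) \|^2$ otherwise. Then
\[
  P' \le P - \Delta + a \ell'(x_*) + \gamma \ip{u'}{z - x_*} - \mu a \| z - x_* \|^2 - \frac{A'}{2} \| u' \|^2.
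\]
\end{lemma}

\begin{proof}
We have $A' \ell'(x') = A \ell'(y) + a \ell'(z)$, and \eqref{eq:Lin} gives
\begin{align*}
  \ell'(y') &= \ell'(x') - \| u' \|^2 + \mu \ip{u'}{z - x_*},
  \\
  \ell'(z) &= \ell'(x_*) + \ip{u'}{z - x_*} - \mu \| z - x_* \|^2.
\end{align*}
After substitution into $P'$, the claim reduces to
\begin{equation} \label{eq:OldCert}
  A \ell'(y) - \beta \vartheta(\xi') \le P - \Delta.
\end{equation}
For empty memory this follows from $\ell' \le \varphi_{\xi'}$.

Suppose that the memory holds $(x, \xi, w)$. The function $\ell_{\xi'} + \frac{1}{2} \| \cdot - x \|^2 - \ell'$ is
nonnegative, being a majorant of $\varphi_{\xi'}$ minus a minorant. It is quadratic with identity Hessian, so its value at
$y$ is at least half the squared norm of its gradient at $y$. The previous iteration gives
$\nabla \ell_{\xi} = x - y + \mu(x_* - w)$, and $\nabla \ell_{\xi'} = \nabla \ell_{\xi} + r$. The gradient in question is
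therefore $r + \mu(z - w) - u'$, and
\[
  \ell'(y) \le \ell_{\xi'}(y) + \frac{1}{2} \| y - x \|^2 - \frac{1}{2} \| u' - r - \mu(z - w) \|^2.
\]
Multiply by $A$ and apply inequality \eqref{eq:Opt} of the previous iteration with $\eta = \xi'$. This gives
\eqref{eq:OldCert}.
\end{proof}

When the memory holds $(x, \xi, w)$, put
\[
  \sigma = \max_{\eta \in \Xi} \ell_{\eta} - \ell_{\xi}, \qquad B(\eta) = \varphi_{\eta}(x_*) - \ell_{\eta}(x_*).
\]
The function $B$ is affine in $\eta$, depends only on its $\lambda$-component, and satisfies
$0 \le B \le \frac{1}{2} \| x - x_* \|^2$ on $\Xi$. This is why the affine parts of $f_{\xi}$ do not affect the estimates.
The potential of a state is
\[
  E = P + \frac{C}{2} \| z - x_* \|^2 + W,
\]
where
\[
  W = \begin{cases}
    \beta/128, & \text{if the memory is empty,}
    \\
    b \big( \sigma(z) + \frac{1}{2} B(\xi) \big) + \frac{\omega C}{2} \| z - w \|^2, & \text{otherwise.}
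  \end{cases}
\]
In both cases $W \ge 0$. We denote by $E^+$ the potential at the end of the current iteration.

\begin{lemma} \label{lem:Full}
A full step satisfies $E^+ \le E$ if the memory was empty, and $E^+ \le E + \frac{\delta}{4} A \| x - x_* \|^2$ otherwise.
\end{lemma}

\begin{proof}
We first derive an estimate common to both cases.

\textbf{Part 1.} Put $G = \gamma u' - b r$. The objective in Step~3 is $C'$-strongly convex, and
$\sigma'(x_*) \le - \ell'(x_*)$ by \eqref{eq:Lin}. Comparing its values at $z'$ and $x_*$ gives
\[
  \ip{G}{z' - x_*} + b' \sigma'(z') + \frac{C'}{2} \big( \| z' - z \|^2 + \| z' - x_* \|^2 \big)
  \le - b' \ell'(x_*) + \frac{C'}{2} \| z - x_* \|^2.
\]
Add this inequality, the inequality of Lemma~\ref{lem:OneCall}, and
\[
  \ip{G}{z - z'} \le \frac{\| G \|^2}{2(1 - \omega) C'} + \frac{(1 - \omega) C'}{2} \| z' - z \|^2.
\]
The only term of $E^+$ not yet accounted for is $\frac{b'}{2} (\varphi_{\xi'}(x_*) - \ell'(x_*))$. As $b' \le 2b$, it does
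not exceed $b (\varphi_{\xi'}(x_*) - \ell'(x_*))$. Since $a = b + b'$, the multiples of $\ell'(x_*)$ cancel. Using
$C' = C + 2 \mu a$, we obtain
\begin{equation} \label{eq:Common}
  E^+ \le P + \frac{C}{2} \| z - x_* \|^2 + b \big( \ip{r}{z - x_*} + \varphi_{\xi'}(x_*) \big) + Q,
\end{equation}
where
\[
  Q = \frac{\| G \|^2}{2(1 - \omega) C'} - \frac{A'}{2} \| u' \|^2 - \Delta.
\]

\textbf{Part 2.} Let the memory be empty. Then $r = 0$, and \eqref{eq:WeightsIneq} together with the test in Step~2 gives
$Q \le \frac{A'}{2} \| u' \|^2 \le \beta/128 = W$. Since $\varphi_{\xi'}(x_*) \le 0$, it follows that $E^+ \le E$.

\textbf{Part 3.} Let the memory hold $(x, \xi, w)$. By the definitions of $\sigma$ and $B$,
\[
  \sigma(z) \ge (\ell_{\xi'} - \ell_{\xi})(z)
  = \ip{r}{z - x_*} + \varphi_{\xi'}(x_*) - B(\xi') - \varphi_{\xi}(x_*) + B(\xi).
\]
Here $\varphi_{\xi}(x_*) \le 0$, and the test in Step~2 allows us to apply Proposition~\ref{prp:Barrier} to $B$. Hence
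\begin{equation} \label{eq:Reserve}
  \ip{r}{z - x_*} + \varphi_{\xi'}(x_*) \le \sigma(z) + \frac{1}{2} B(\xi) + \frac{\delta}{4} \| x - x_* \|^2.
\end{equation}
Next, $G = (b' + \mu A') u' + b (u' - r)$. The Cauchy--Schwarz inequality and \eqref{eq:WeightsIneq} give
\[
  \frac{\| G \|^2}{2(1 - \omega) C'} \le \frac{1 - \omega}{2} \big( A' \| u' \|^2 + A \| u' - r \|^2 \big).
\]
By Young's inequality and $\mu = \omega^2$,
\[
  (1 - \omega) \| u' - r \|^2 \le \| u' - r - \mu(z - w) \|^2 + \omega^3 \| z - w \|^2.
\]
Since $\omega^2 A \le C$, we conclude that $Q \le \frac{\omega C}{2} \| z - w \|^2$. Substitute this bound and
\eqref{eq:Reserve} into \eqref{eq:Common}, and use $b \le A$.
\end{proof}

\begin{lemma} \label{lem:Damped}
A damped step satisfies $E^+ \le E - \beta/2048$.
\end{lemma}

\begin{proof}
Convexity of the functions $\varphi_{\eta}$ and \eqref{eq:PLower} imply
\[
  H(\widehat{A}, \widehat{y}) \le \frac{3}{4} H(A, y) + \frac{1}{4} H(A', y') \le P + \frac{1}{4} (P' - P).
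\]
Put $\widehat{C} = C(\widehat{s}) = C + \mu a/2$. Then
\[
  \frac{\widehat{C}}{2} \| \widehat{z} - x_* \|^2
  = \Big( \frac{C}{2} + \frac{\mu a}{4} \Big) \| z - x_* \|^2 - \frac{\gamma}{4} \ip{u'}{z - x_*}
  + \frac{\gamma^2}{32 \widehat{C}} \| u' \|^2,
\]
and $\gamma^2/\widehat{C} \le 3A'$ by Proposition~\ref{prp:Weights}. Add the two displayed relations and apply
Lemma~\ref{lem:OneCall} with $\ell'(x_*) \le 0$. The result is
\[
  E^+ \le E - W + \frac{\beta}{128} - \frac{\Delta}{4} - \frac{A'}{32} \| u' \|^2.
\]
If the memory was empty, then $W = \beta/128$ and $A' \| u' \|^2 > \beta/64$. Otherwise $W \ge 0$ and $\Delta > \beta/16$.
The claim follows in both cases.
\end{proof}

\begin{theorem} \label{thm:Main}
Algorithm~\ref{alg:OHD} makes at most $4096 p$ damped steps. Its final state satisfies $s \ge h (N - 4096 p)$ and
\[
  A(s) \varphi(y) + \frac{C(s)}{2} \| z - x_* \|^2 \le \Big( 1 + \frac{3 \Omega}{p} + \frac{2}{N} \Big) \frac{R^2}{2}.
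\]
\end{theorem}

\begin{proof}
The first part of the proof controls the error term in Lemma~\ref{lem:Full}, and the second counts the steps.

\textbf{Part 1.} Let $n_k$ be the number of damped steps among the first $k \le N - 1$ iterations. We prove by induction
that after these iterations
\begin{equation} \label{eq:Induction}
  E \le \frac{R^2}{2} + \frac{\beta}{128} + \frac{k R^2}{N^2} - \frac{n_k \beta}{2048}, \qquad
  \sqrt{A} \| y - x_* \| \le (6k + 1) R,
\end{equation}
and that the stored point $x$, if there is one, satisfies the same bound as $y$. For $k = 0$ this follows from
\eqref{eq:ProxStep}, since $A = 1$, $C = L + \mu$, and $H(1, y) \le \varphi(y)$.

Suppose that the claim holds for some $k < N - 1$. The error term in Lemma~\ref{lem:Full} is at most
$\frac{\delta}{4} (6NR)^2 = R^2/N^2$. Lemmas~\ref{lem:Full} and~\ref{lem:Damped} therefore give the first inequality for
$k + 1$.

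The induction hypothesis also implies $E \le R^2$, so $C \| z - x_* \|^2 \le 4R^2$ by \eqref{eq:PLower}. As
$a^2 \le \gamma^2 \le 3 A' C$, we get
\begin{equation} \label{eq:xBound}
  \sqrt{A'} \| x' - x_* \| \le \sqrt{A} \| y - x_* \| + \frac{a}{\sqrt{A'}} \| z - x_* \| \le (6k + 5) R.
\end{equation}
By \eqref{eq:PLower}, \eqref{eq:Lin}, and $x' = y' + u'$,
\[
  - \frac{R^2}{A'} \le \ell'(y') + \frac{1}{2} \| u' \|^2
  \le \frac{1}{2} \| x' - x_* \|^2 - \frac{1}{2} \| y' - x_* \|^2 + \mu \| z - x_* \| \| y' - x_* \|.
\]
Solving this quadratic inequality yields
\[
  \| y' - x_* \| \le \| x' - x_* \| + R \sqrt{2/A'} + 2 \mu \| z - x_* \|.
\]
Since $\mu A' \le C'/2 \le C$, we have $2 \mu \sqrt{A'} \| z - x_* \| \le 4 \omega R \le R/5$. Consequently
$\sqrt{A'} \| y' - x_* \| \le (6k + 7) R$. Together with \eqref{eq:xBound}, this completes the induction step for a full
step. For a damped step, concavity of the square root gives
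\[
  \widehat{A} \| \widehat{y} - x_* \| \le \Big( \frac{3}{4} \sqrt{A} + \frac{1}{4} \sqrt{A'} \Big) (6k + 7) R
  \le \sqrt{\widehat{A}} \, (6k + 7) R.
\]

\textbf{Part 2.} Take $k = N - 1$. By \eqref{eq:PLower} and \eqref{eq:Induction},
\[
  A \varphi(y) + \frac{C}{2} \| z - x_* \|^2 + \frac{n_k \beta}{2048}
  \le \frac{R^2}{2} + \frac{\beta}{128} + \frac{R^2}{N} + \beta \Omega.
\]
This proves the displayed estimate of the theorem. The right-hand side is at most $2R^2$, so $n_k \le 4096 p$. The initial
value of $s$ exceeds $1$, each full step increases it by $h$, and damped steps do not decrease it. Hence
$s \ge h(N - n_k)$.
\end{proof}

We now return to the original scale of $f$.

\begin{corollary}[Convex case] \label{crl:Convex}
Let $f \in \mathcal{H}^m_{0, L}$ and $N \ge 2^{14} \Omega$, where $\Omega = \nu \ln(1 + 9N^4)$. Then
Algorithm~\ref{alg:OHD} with $p = \sqrt{\Omega N}/64$ returns a point $y$ such that
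\[
  f(y) - f_* \le \frac{1 + 192 \sqrt{\Omega/N} + 2/N}{(1 - 64 \sqrt{\Omega/N})^2} \cdot \frac{L R^2}{N^2}
  = \bigg( 1 + \mathcal{O}\bigg( \sqrt{\frac{\nu \ln N}{N}} \bigg) \bigg) \frac{L R^2}{N^2}.
\]
In particular, if $m = m(N) = o(N/\ln N)$, then
\[
  \lim_{N \to \infty} N^2 \, \mathcal{R}^{\rm val}_m(N) = L R^2.
\]
\end{corollary}

\begin{proof}
The assumption on $N$ gives $p \ge \Omega$ and $4096 p \le N/2$. Apply Theorem~\ref{thm:Main} with $\omega = 0$, $h = 1$,
and $A(s) = s^2/2$. For the last statement take $\nu = \max\{ m, 1 \}$ and use the lower bound (A).
\end{proof}

\begin{corollary}[Strongly convex case] \label{crl:Strong}
Let $f \in \mathcal{H}^m_{\mu, L}$ with $\mu > 0$ and $L/\mu \ge 401$. Then Algorithm~\ref{alg:OHD} with $p = \Omega$
returns a point $z$ such that
\[
  \| z - x_* \|^2 \le 20 R^2 \exp\big( - 2 \omega (1 - 2\omega) (N - 4096 \Omega) \big), \qquad
  \omega = \sqrt{\frac{\mu}{L - \mu}}.
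\]
In particular, for $\varepsilon \in (0, 1)$ one has $\| z - x_* \|^2 \le \varepsilon R^2$ as soon as
\[
  N \ge \bigg( \frac{1}{2} \sqrt{\frac{L}{\mu}} + 2 \bigg) \ln \frac{20}{\varepsilon} + 4096 \, \nu \ln(1 + 9N^4).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:Main} gives $C(s) \| z - x_* \|^2 \le 5R^2$, and $C(s) \ge e^{2 \omega s}/4$. For the second statement,
note that
\[
  \frac{1}{2\omega(1 - 2\omega)} = \frac{1}{2\omega} + \frac{1}{1 - 2\omega} \le \frac{1}{2} \sqrt{\frac{L}{\mu}} + 2.
  \qedhere
\]
\end{proof}

\begin{remark}
By (B), the coefficient $1/2$ in front of $\sqrt{L/\mu}$ cannot be reduced. One more oracle call turns the distance
estimate into an estimate of the function value, since \eqref{eq:ProxStep} implies
$f(\Pi(z)) - f_* \le \frac{L}{2} \| z - x_* \|^2$.
\end{remark}

\subsection{The exact linear rate}
\label{subsect:Exact}

The rate in Corollary~\ref{crl:Strong} differs from $\varrho^2$ by $\mathcal{O}(q)$. This difference can be removed if one
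accepts a much larger additive overhead. The idea is to restrict $\lambda$ to a small cell, keep one member of the family
as it is, and linearize its differences from the other members. This resembles Robinson's linearly constrained Lagrangian
method \cite{Rob}. The resulting problem is covered by (C), and a cell that fails to produce the expected progress is
discarded permanently.

\begin{theorem} \label{thm:Exact}
For every $m \ge 0$ and all $0 < \mu < L$,
\[
  \lim_{N \to \infty} \mathcal{R}^{\rm dist}_m(N)^{1/N} = \Big( 1 - \sqrt{\mu/L} \Big)^2.
\]
\end{theorem}

\begin{proof}
The lower bound is (B). We prove the upper bound in three parts.

\textbf{Part 1. The cells.} Fix an integer $K \ge 1$ and put $\tau = q \varrho^{2K}/4$. The set $\Lambda - \Lambda$ is the
unit ball of a norm on its linear span. By the usual volume argument, $\Lambda$ has a $\tau$-net in this norm that lies in
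$\Lambda$ and has at most $n = (1 + 2/\tau)^m$ points. For each point $\overline{\lambda}$ of the net, fix
$\overline{\xi} \in \Xi$ with first component $\overline{\lambda}$, and define the cell $Z$ and its function by
\[
  Z = \big\{ (\lambda, \alpha, v) \in \Xi \bigm| \lambda - \overline{\lambda} \in \tau (\Lambda - \Lambda) \big\}, \qquad
  f_Z = \max_{\xi \in Z} f_{\xi}.
\]
The cells are compact and cover $\Xi$.

The set $\{ \nabla f_{\xi}(x_*) \mid \xi \in \Xi, \ f_{\xi}(x_*) = f_* \}$ is compact and convex, so it coincides with
$\partial f(x_*)$ and contains zero. Hence there is $\xi_* \in \Xi$ with $f_{\xi_*} \ge f_*$ everywhere. Call a cell
\emph{good} if it contains $\xi_*$. For a good cell $f_* \le f_Z \le f$, and therefore $x_*$ minimizes $f_Z$.

\textbf{Part 2. One round.} Given a cell $Z$ and a point $z$ at which the oracle has been called, put
\[
  \psi(y) = \max_{\xi \in Z} \big\{ (f_{\xi} - f_{\overline{\xi}})(z)
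  + \ip{\nabla (f_{\xi} - f_{\overline{\xi}})(z)}{y - z} \big\}, \qquad
  \widetilde{f} = f_{\overline{\xi}} + \psi.
\]
The convex function $\psi$ is known, so its proximal maps require no oracle calls. A round consists of running the method
from (C) on $\widetilde{f}$ from $z$ with $K$ gradients, and then calling the oracle at its output $z^+$. It uses $K + 1$
calls.

For $\xi \in Z$, the function $f_{\xi} - f_{\overline{\xi}}$ differs by an affine function from
$\tau (f_{\xi_1} - f_{\xi_2})$ for some $\xi_1, \xi_2 \in \Xi$. It follows that
\[
  | \widetilde{f}(y) - f_Z(y) | \le \frac{\tau L}{2} \| y - z \|^2 \quad \forall y \in \R^d.
\]
Suppose that $Z$ is good. Let $\widetilde{x}$ minimize $\widetilde{f}$, and put $e = \| \widetilde{x} - x_* \|$ and
$t = \| z - x_* \|$. Both $\widetilde{f}$ and $f_Z$ are $\mu$-strongly convex, whence
\[
  \mu e^2 \le f_Z(\widetilde{x}) - f_Z(x_*) + \widetilde{f}(x_*) - \widetilde{f}(\widetilde{x}) \le \tau L (e + t)^2.
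\]
Thus $e \le \varrho^K (e + t)/2$, and so $e \le \varrho^K t$. Now (C) gives
\[
  \| z^+ - x_* \| \le c \varrho^K (t + e) + e \le (2c + 1) \varrho^K \| z - x_* \|.
\]

To check progress without knowing $x_*$, we use the residual $\rho(z) = \| z - \Pi(z) \|$. By \eqref{eq:ProxStep},
$\| \Pi(z) - x_* \| \le (1 - q/2) \| z - x_* \|$, so
\begin{equation} \label{eq:Residual}
  \frac{q}{2} \| z - x_* \| \le \rho(z) \le 2 \| z - x_* \| \quad \forall z \in \R^d.
\end{equation}
Every round with a good cell therefore satisfies
\begin{equation} \label{eq:Test}
  \rho(z^+) \le c_1 \varrho^K \rho(z), \qquad c_1 = \frac{4(2c + 1)}{q}.
\end{equation}

\textbf{Part 3. The method.} Call the oracle at $z = x_0$ and perform rounds with the first cell. If \eqref{eq:Test} holds,
replace $z$ by $z^+$. If it fails, keep $z$ and pass to the next cell. A good cell is never abandoned, so at most $n$ rounds
fail. Let $K$ be large enough that $c_1 \varrho^K < 1$. By \eqref{eq:Residual}, after $N$ calls
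\[
  \| z - x_* \| \le \frac{4R}{q} \big( c_1 \varrho^K \big)^{\lfloor (N - 1)/(K + 1) \rfloor - n}.
\]
The right-hand side depends only on $N$, $K$, $m$, $q$, and $R$. Hence
\[
  \limsup_{N \to \infty} \mathcal{R}^{\rm dist}_m(N)^{1/N} \le \big( c_1 \varrho^K \big)^{2/(K + 1)},
\]
and the right-hand side tends to $\varrho^2$ as $K \to \infty$.
\end{proof}

\section{Conclusions}

For hypodifferentials of finite rank, nonsmooth convex minimization has the same asymptotic oracle complexity as smooth
convex minimization, including the constants. The minimax risk in the convex case is asymptotic to $LR^2/N^2$, and the
optimal linear rate in the strongly convex case is $(1 - \sqrt{\mu/L})^2$. Both statements are uniform in the dimension and
in the size of the jumps of the gradient.

The results concern the number of oracle calls, and we have not tried to make the methods practical.
Algorithm~\ref{alg:OHD} needs $N$ and $R$ in advance, solves up to two convex subproblems per iteration, and has large
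absolute constants in its lower-order terms. The overhead in Theorem~\ref{thm:Exact} is exponential in $m$.
Corollary~\ref{crl:Convex} gives no information once $\nu$ is of order $N/\ln N$, and we do not know whether this range or
the remainder $\sqrt{\nu \ln N / N}$ is sharp.

\begin{thebibliography}{99}

\bibitem{Abb} M.E. Abbasov. Hypodifferential descent for strongly convex max-functions: constant stepsize, two-phase rates,
and metric scaling. arXiv:2612.06278, 2026.

\bibitem{AHR} J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear
optimization. In \emph{Proceedings of COLT}, 2008.

\bibitem{DR} V.F. Demyanov and A.M. Rubinov. \emph{Constructive Nonsmooth Analysis}. Peter Lang, 1995.

\bibitem{DN} N. Doikov and Yu. Nesterov. High-order optimization methods for fully composite problems.
\emph{SIAM J. Optim.}, 32, 2022.

\bibitem{Dolg} M.V. Dolgopolik. Hypodifferentials of nonsmooth convex functions and their applications to nonsmooth convex
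optimization. \emph{J. Convex Anal.}, 32:1255--1298, 2025. arXiv:2303.13464.

\bibitem{Drori} Y. Drori. The exact information-based complexity of smooth convex minimization.
\emph{J. Complexity}, 39:1--16, 2017.

\bibitem{DT22} Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization.
\emph{J. Complexity}, 68:101590, 2022.

\bibitem{DT14} Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel
approach. \emph{Math. Program.}, 145:451--482, 2014.

\bibitem{OptISTA} U. Jang, S. Das Gupta, and E.K. Ryu. Computer-assisted design of accelerated composite optimization
methods: OptISTA. arXiv:2305.15704, 2023.

\bibitem{KF} D. Kim and J.A. Fessler. Optimized first-order methods for smooth convex minimization.
\emph{Math. Program.}, 159:81--107, 2016.

\bibitem{LY} Y.T. Lee and M.-C. Yue. Universal barrier is $n$-self-concordant. \emph{Math. Oper. Res.}, 46:1129--1148, 2021.

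\bibitem{Nes83} Yu. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Math. Dokl.}, 27:372--376, 1983.

\bibitem{Nes04} Yu. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NN} Yu. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{Rob} S.M. Robinson. A quadratically-convergent algorithm for general nonlinear programming problems.
\emph{Math. Program.}, 3:145--156, 1972.

\bibitem{ITEM} A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization.
\emph{Math. Program.}, 199:557--594, 2023.

\bibitem{ProxITEM} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A.B. Taylor. An optimal first-order method for smooth
and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

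\bibitem{Ush} K. Ushiyama. A $\sqrt{2}$-accelerated FISTA for composite strongly convex problems. arXiv:2509.09295, 2025.

\bibitem{TMM} B. Van Scoy, R.A. Freeman, and K.M. Lynch. The fastest known globally convergent first-order method for
minimizing strongly convex functions. \emph{IEEE Control Syst. Lett.}, 2:49--54, 2018.

\end{thebibliography}

\end{document}
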